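\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{C}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Fictitious Play in High-Dimensional Monotone Games:\\ Convergence Rates and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hammond} extended fictitious play to variational inequalities, where it is a Frank--Wolfe algorithm and includes a standard learning scheme for mean-field games. \citet{hough} proved that it converges for monotone operators and left its rate on general convex sets open. We determine the dimension-free rate. For an $L$-Lipschitz monotone operator on a set of diameter $D$, the equilibrium gap of the $N$th iterate is $O(LD^2/\log N)$. Under $\mu$-strong monotonicity with $0<\mu<L$, it is $O(N^{-\nu})$, where $\nu=(2/\pi)\arcsin(\mu/L)$. No method that forms convex combinations of best responses can improve either rate. We also obtain the exact order of the error caused by approximate best responses. Finally, we show that fictitious play finds an $\varepsilon$-equilibrium of any zero-sum game with $d$ actions and payoffs in $[-1,1]$ within $d^{O(1/\varepsilon)}$ rounds, however ties are broken.
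\end{abstract}

\section{Introduction}

Many algorithms for learning in games alternate between computing a best response and mixing it into the current population. The oldest is the fictitious play of \citet{brown}, whose convergence in zero-sum games was proved by \citet{robinson}. It is also a basic method for mean-field games, where each best response is found by reinforcement learning (see \citet{elie} and \citet{perrin}). Its speed is well understood in two situations. In continuous time, the equilibrium gap of a monotone game is $O(1/t)$ (see \citet{harris}, \citet{hofbauer}, and \citet{perrin}). In games with a convex potential, fictitious play is the Frank--Wolfe algorithm for that potential and inherits its dimension-free guarantees (see \citet{jaggi} and \citet{geist}).

Much less is known about the discrete algorithm when there is no potential. \citet{hammond} conjectured that it converges for strongly monotone operators on polytopes. \citet{gidel} obtained rates for saddle point problems under a weak coupling condition or on strongly convex sets. Recently, \citet{hough} proved Hammond's conjecture and gave rates on strongly convex sets, leaving the rate on general sets as an open problem. \citet{harks} then studied the last iterate on polytopes. For matrix games, the classical bound of \citet{shapiro} requires a number of rounds that is exponential in the number of actions. Rates are also available for other algorithms, which smooth the best response \citep{chen} or minimize linear functions other than the current cost \citep{juditsky,rahimi}. To our knowledge, however, fictitious play itself was not known to converge at any rate that is independent of the dimension and of the shape of the strategy set, even under strong monotonicity.

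This paper shows that such a rate exists and identifies it. It is logarithmic for monotone games and polynomial for strongly monotone games, with an exponent determined by the condition number. The upper bound holds for the last iterate, for nonlinear operators, and under arbitrary tie-breaking. The matching lower bound holds for every way of weighting past best responses. Thus plain averaging, which uses no problem parameter, is rate-optimal among these methods.

Section \ref{sec:frame} introduces the algorithm and the assumptions, and Section \ref{sec:main} states the matching bounds. Section \ref{sec:l1} treats the $\ell_1$ geometry, which is the natural one for matrix games and finite mean-field games. The proofs are collected in Section \ref{sec:proofs}.

\section{Convergence rate of fictitious play}

\subsection{Framework of Monotone Games: Notation and Assumptions}
\label{sec:frame}

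Let $\K\subset\R^d$ be nonempty, compact, and convex, and let $F:\K\to\R^d$. When the population is in state $x\in\K$, a player who chooses $v\in\K$ pays $\ip{F(x)}{v}$. The quality of $x$ is measured by the gap
\[
G(x)=\max_{v\in\K}\ip{F(x)}{x-v}\ \ge 0 .
\]
The equilibria are the zeros of $G$, that is, the solutions of the variational inequality defined by $F$ and $\K$. In a finite mean-field game whose transitions do not depend on the population, $\K$ is the set of occupancy measures, $-F$ is the reward, and $G$ is the exploitability.

Starting from $x_0\in\K$, consider the iteration
\begin{equation}\label{eq:fp}
x_{k+1}=x_k+\eta_k(v_k-x_k),\qquad v_k\in\K,\qquad
\ip{F(x_k)}{v_k}\le\min_{v\in\K}\ip{F(x_k)}{v}+\delta ,
\end{equation}
where $\delta\ge0$ is the error allowed in a best response. Any admissible $v_k$ may be chosen. We use the following conditions.

\begin{condition}\label{c1}
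There is $\mu\ge0$ such that $\ip{F(x)-F(x')}{x-x'}\ge\mu\|x-x'\|_2^2$ for all $x,x'\in\K$.
\end{condition}

\begin{condition}\label{c2}
There are $L>\mu$ and $D>0$ such that $\|F(x)-F(x')\|_2\le L\|x-x'\|_2$ and $\|x-x'\|_2\le D$ for all $x,x'\in\K$.
\end{condition}

\begin{condition}\label{c3}
$\eta_0=1$, and there is $\kappa\ge1$ such that $1/(k+1)\le\eta_k\le\kappa/(k+1)$ and $\eta_k<1$ for all $k\ge1$.
\end{condition}

Fictitious play is the case $\eta_k=1/(k+1)$, in which $x_N$ is the average of $v_0,\dots,v_{N-1}$ and $\kappa=1$. The usual Frank--Wolfe step $\eta_k=2/(k+2)$ satisfies (C\ref{c3}) with $\kappa=2$. When $\mu>0$, the equilibrium $x^*$ is unique, and (C\ref{c1}) gives
\begin{equation}\label{eq:dist}
\mu\|x-x^*\|_2^2\le\ip{F(x)}{x-x^*}\le G(x).
\end{equation}
For general $\K$, the following qualitative result is known.

\begin{theorem}[\citet{hough}]\label{thm:hough}
Suppose that $F$ is monotone and continuously differentiable, $\delta=0$, and the step sizes $\eta_k\in(0,1]$ satisfy $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Then $G(x_k)\to0$.
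\end{theorem}

The obstacle to a rate is the discontinuity of the best response. In continuous time, the product of the elapsed time and the gap does not increase. The same argument for discrete fictitious play only shows that $kG(x_k)$ increases by $O(LD^2)$ per step, which gives no decay of $G(x_k)$.

\subsection{Main results}
\label{sec:main}

Define
\[
\nu=\frac2\pi\arcsin\frac\mu L\in[0,1),\qquad
\lambda_\nu(t)=1+\int_1^t u^{\nu-1}\,du=
\begin{cases}
1+\log t,&\nu=0,\\
1+(t^\nu-1)/\nu,&\nu>0,
\end{cases}
\]
for $t\ge1$. For $N\ge1$, let
\begin{equation}\label{eq:M}
M=\Big(\frac\kappa N+\frac\delta{LD^2}\Big)^{-1}.
\end{equation}
For fictitious play with exact best responses, $M=N$.

\begin{theorem}\label{thm:upper}
Assume (C\ref{c1})--(C\ref{c3}) and $M\ge1$. Then
\begin{equation}\label{eq:upper}
G(x_N)\le\frac{130}{(1-\nu)^2}\,\frac{LD^2}{\lambda_\nu(M)} .
\end{equation}
If $\mu>0$, then also
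\begin{equation}\label{eq:upperdist}
\|x_N-x^*\|_2^2\le\frac{260}{(1-\nu)^2}\,D^2M^{-\nu}.
\end{equation}
\end{theorem}

These bounds involve neither $d$ nor any property of $\K$ other than its diameter. The factor $(1-\nu)^{-2}$ is at most $4$ whenever $L\ge\sqrt2\mu$.

To assess their optimality, call an algorithm a \emph{best-response method} if its iterates satisfy
\[
v_k\in\arg\min_{v\in\K}\ip{F(x_k)}{v},\qquad x_{k+1}\in\conv\{x_0,v_0,\dots,v_k\}.
\]
The weights may be random and may use complete knowledge of $F$. This class contains the Frank--Wolfe algorithm with any step size rule, its away-step, pairwise, and fully corrective versions, and the Nash version of the mean-field policy-space response oracle algorithm of \citet{muller}.

\begin{theorem}\label{thm:lower}
Let $0\le\mu<L$, $D>0$, and $N\ge1$. For each statement below, there are a simplex $\K\subset\R^{N+1}$, a vertex $x_0$, and an affine $F$ satisfying (C\ref{c1}) and (C\ref{c2}) for which it holds.
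\begin{itemize}
\item[(i)] The equilibrium $x^*$ is unique, and every best-response method, under any tie-breaking rule, satisfies
\[
\min_{k\le N}G(x_k)\ge\frac{LD^2}{47\,\lambda_\nu(N)},\qquad
\min_{k\le N}\|x_k-x^*\|_2^2\ge\frac{D^2N^{-\nu}}{47}.
\]
\item[(ii)] For a given $\delta\in(0,LD^2]$ and any step sizes in $[0,1]$, the responses in \eqref{eq:fp} can be chosen so that
\[
\min_{k\le N}G(x_k)\ge\frac{LD^2}{274\,\lambda_\nu(LD^2/\delta)}.
\]
\end{itemize}
\end{theorem}

By Theorems \ref{thm:upper} and \ref{thm:lower}(i), the optimal dimension-free rate of best-response methods is $1/\log N$ for monotone games and $N^{-\nu}$ for strongly monotone games. Fictitious play attains it without knowing $\mu$, $L$, or $D$. For example, the rate is $N^{-1/3}$ when $L=2\mu$, whereas $N^{-1}$ is attainable in potential games for every $L/\mu$. Since the lower bound holds on a simplex, any faster rate for polytopes must have constants that depend on more than $\mu$, $L$, and $D$. The lower bound does not apply to algorithms that may minimize arbitrary linear functions over $\K$.

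Part (ii) shows that the dependence on $\delta$ in \eqref{eq:upper} is also sharp. An error $\delta$ in each best response can produce a gap of order $\delta^\nu$ in a strongly monotone game, and of order $1/\log(1/\delta)$ in a monotone game.

\section{Convergence rate in the $\ell_1$ geometry}
\label{sec:l1}

When $\K$ consists of probability vectors, the Euclidean Lipschitz constant of a bounded game can be of order $d$. It is then preferable to replace (C\ref{c2}) by the following condition.

\begin{condition}\label{c4}
There are $L,D>0$ such that $\|F(x)-F(x')\|_\infty\le L\|x-x'\|_1$ and $\|x-x'\|_1\le D$ for all $x,x'\in\K$.
\end{condition}

\begin{theorem}\label{thm:l1}
Assume (C\ref{c1}) with $\mu=0$, (C\ref{c3}), and (C\ref{c4}). If $M$ in \eqref{eq:M} satisfies $M\ge1$, then
\begin{equation}\label{eq:l1}
G(x_N)\le220\,LD^2\,\frac{2+\log d}{1+\log M}.
\end{equation}
\end{theorem}

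For a monotone mean-field game with normalized occupancy measures, $d$ is the number of state-action pairs and $D\le2$. Hence, if $L$ is bounded, fictitious play reaches any fixed exploitability in a number of rounds that is polynomial in $d$.

The theorem also applies to Brown's original setting. Let $P\in[-1,1]^{d_1\times d_2}$ and $d=d_1+d_2$. Let $\K$ be the product of the two probability simplices, and put $F(\alpha,\beta)=(P\beta,-P^\top\alpha)$. Then $F$ is monotone, (C\ref{c4}) holds with $L=1$ and $D=4$, and $G$ is the duality gap. Simultaneous fictitious play therefore satisfies
\[
G(x_N)=O\Big(\frac{\log d}{\log N}\Big),\qquad N\ge2,
\]
with an absolute constant and under arbitrary tie-breaking. The first play $v_0$ may be arbitrary here, because the proof uses its optimality only to show that $G\le2LD^2$. Thus $d^{O(1/\varepsilon)}$ rounds suffice for accuracy $\varepsilon$. The bound $O(N^{-1/(d-2)})$ of \citet{shapiro} guarantees this only after $(1/\varepsilon)^{\Omega(d)}$ rounds. A bound $C(d)N^{-c}$ with an absolute $c>0$ is impossible under arbitrary tie-breaking, by the example of \citet{daskalakis}.

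\begin{remark}
The factor $\log d$ in \eqref{eq:l1} cannot be replaced by $o(\log d)$. On the probability simplex, take $F(x)_l=\sum_j\sgn(j-l)x_j$, start at the first vertex, and break ties toward the smallest index. Then $x_N$ is supported on the first $N+1$ coordinates, so $G(x_N)=1$ for $N\le d-2$. We do not know whether the exponent $1/\varepsilon$ in $d^{O(1/\varepsilon)}$ is necessary.
\end{remark}

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:lower}, and \ref{thm:l1}}
\label{sec:proofs}

The upper bounds compare each best response with the costs at all earlier times, using weights that decay polynomially. The idea of extracting positivity from a monotone nonlinearity with a convolution multiplier goes back to \citet{zames}. We interpolate the iterates as in \citet{benaim}, and pass to the last iterate by a weighted form of the suffix-averaging argument of \citet{shamir}. The lower bound modifies the simplex example for Frank--Wolfe methods (see \citet{jaggi}), replacing its orthonormal vertices by a fractionally integrated sequence (see \citet{hosking}).

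\subsection{Some basic lemmas}

We treat the two upper bounds together. Under (C\ref{c2}), let $\|\cdot\|=\|\cdot\|_2$ and $\Gamma=\pi/2$. Under (C\ref{c4}), let $\|\cdot\|=\|\cdot\|_1$, $\mu=\nu=0$, and $\Gamma=e(2+\log d)$. Condition (C\ref{c1}) is assumed in both cases, and we write $\lambda=\lambda_\nu$.

\begin{lemma}\label{lem:lambda}
For $s,t,m\ge1$, we have $\lambda(t)\le t$, $\lambda(st)\le\lambda(s)\lambda(t)$, and
\[
1+\int_1^m\frac{d\tau}{\lambda(\tau)}\le\frac{2m}{(1-\nu)\lambda(m)},\qquad
\sum_{j\ge0}2^{-j}\lambda(2^j)\le\frac4{1-\nu}.
\]
\end{lemma}

{\sc proof}. The first claim is clear. The second follows from $\lambda(st)=\lambda(s)+s^\nu(\lambda(t)-1)$ and $s^\nu=1+\nu(\lambda(s)-1)\le\lambda(s)$. Next,
\[
\int_0^1\lambda(1/t)\,dt=1+\int_1^\infty u^{\nu-2}\,du\le\frac2{1-\nu}.
\]
For $0<\tau\le m$, we have $1/\lambda(\max\{\tau,1\})\le\lambda(m/\tau)/\lambda(m)$, and integration over $\tau$ gives the third claim. The fourth follows from $2^{-j}\lambda(2^j)\le2\int_{2^{-j-1}}^{2^{-j}}\lambda(1/t)\,dt$. \hfill$\blacksquare$

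\medskip
Our multiplier is the kernel
\[
g(\sigma)=\int_0^1e^{-u\sigma}u^{-\nu}\,du,\qquad\sigma\ge0 .
\]
The functions $g$, $-g'$, and $g''$ are positive, and $g(0)=1/(1-\nu)$. The next lemma is the only place in the upper bound where the value of $\nu$ matters.

\begin{lemma}\label{lem:pos}
Let $z:[a,a+\tau]\to\K$ be Lipschitz with $\|z'\|\le V$ almost everywhere, and let $y=F\circ z$. Then
\[
B:=\int_a^{a+\tau}\!\!\int_a^sg(s-r)\ip{y'(r)}{z'(s)}\,dr\,ds\ \ge\ -\Gamma LV^2\tau .
\]
\end{lemma}

{\sc proof}. Extend $z$ and $y$ continuously to $\R$ by constants. For a Lipschitz path $f$ whose derivative has compact support, write $\hat f(\omega)=\int f'(s)e^{-i\omega s}ds$ for the Fourier transform of its derivative. This function is bounded and square integrable. Set
\[
\int_0^1\frac{u^{-\nu}\,du}{u+i\omega}=R(\omega)-iI(\omega),\qquad
R(\omega)=\int_0^1\frac{u^{1-\nu}\,du}{u^2+\omega^2},\qquad
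I(\omega)=\int_0^1\frac{\omega u^{-\nu}\,du}{u^2+\omega^2},
\]
and, with the Hermitian inner product on $\mathbb{C}^d$,
\[
Q(f,h)=\frac1{2\pi}\int R\,\ip{\hat f}{\hat h}\,d\omega,\qquad
S(f,h)=\frac1{2\pi}\int(-iI)\ip{\hat f}{\hat h}\,d\omega .
\]
Since $|u+i\omega|\ge u^{(1-\nu)/2}|\omega|^{(1+\nu)/2}$, we have $\int_0^1u^{-\nu}|u+i\omega|^{-1}du\le2(1-\nu)^{-1}|\omega|^{-(1+\nu)/2}$. Hence these integrals converge absolutely, and Fubini's theorem applies below. Plancherel's identity for each exponential $e^{-u\sigma}$ gives
\[
B=Q(y,z)+S(y,z).
\]
Moreover, $\int_0^\infty g''(\sigma)\,\omega^{-2}(1-\cos\omega\sigma)\,d\sigma=R(\omega)$, so a second use of Plancherel's identity gives
\begin{equation}\label{eq:Q}
Q(f,h)=\frac12\int_0^\infty g''(\sigma)\int_\R\ip{f(s+\sigma)-f(s)}{h(s+\sigma)-h(s)}\,ds\,d\sigma .
\end{equation}
By \eqref{eq:Q} and (C\ref{c1}),
\begin{equation}\label{eq:Qlow}
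Q(y,z)\ge\mu\,Q(z,z).
\end{equation}
It remains to bound $S(y,z)$.

Suppose first that (C\ref{c2}) holds, and let $L_0=(L^2-\mu^2)^{1/2}=L\cos(\pi\nu/2)>0$. We claim that
\begin{equation}\label{eq:sector}
L_0|I(\omega)|\le\mu R(\omega)+\pi L/2 .
\end{equation}
If $\nu=0$, this holds because $|I(\omega)|=\arctan(1/|\omega|)$. If $\nu>0$, use $\int_0^\infty u^{c-1}(1+u^2)^{-1}du=\pi/(2\sin(\pi c/2))$ with $c=1-\nu$ and $c=2-\nu$ to obtain
\[
|I(\omega)|\le\int_0^\infty\frac{|\omega|u^{-\nu}\,du}{u^2+\omega^2}
=\tan\frac{\pi\nu}2\int_0^\infty\frac{u^{1-\nu}\,du}{u^2+\omega^2}
\le\tan\frac{\pi\nu}2\Big(R(\omega)+\frac1\nu\Big).
\]
As $L_0\tan(\pi\nu/2)=\mu\le\pi L\nu/2$, this proves \eqref{eq:sector}.

Let $\tilde y=y-\mu z$. Expanding the square and using (C\ref{c1}) and (C\ref{c2}), we find that $\|\tilde y(s)-\tilde y(r)\|_2\le L_0\|z(s)-z(r)\|_2$ for all $r,s$. Define
\[
W(f)=\frac1{2\pi}\int\Big(\mu R+\frac{\pi L}2\Big)\|\hat f\|_2^2\,d\omega=\mu\,Q(f,f)+\frac{\pi L}2\int\|f'\|_2^2\,ds .
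\]
Then \eqref{eq:Q} shows that $W(\tilde y)\le L_0^2W(z)$. Also $S(z,z)=0$, because $I$ is odd and $\|\hat z\|_2$ is even. By \eqref{eq:sector} and the Cauchy--Schwarz inequality,
\[
|S(y,z)|=|S(\tilde y,z)|\le L_0^{-1}\{W(\tilde y)W(z)\}^{1/2}\le W(z)\le\mu\,Q(z,z)+\frac\pi2LV^2\tau .
\]
Together with \eqref{eq:Qlow}, this proves the lemma under (C\ref{c2}).

Suppose now that (C\ref{c4}) holds, so that $\nu=0$. Then $S(y,z)=\int\ip{Ty'}{z'}\,ds$, where $T$ acts on each coordinate by the Fourier multiplier $-i\sgn(\omega)(\pi/2-\arctan|\omega|)$. The function $1-(2/\pi)\arctan|\omega|$ is continuous, even, convex on $(0,\infty)$, equal to $1$ at zero, and vanishes at infinity. By P\'olya's criterion, it is a characteristic function. Thus $T$ is $\pi/2$ times the Hilbert transform composed with convolution by a probability measure. For $p\ge2$, the Hilbert transform has norm $\cot(\pi/(2p))\le2p/\pi$ on real $L^p(\R)$ \citep{pichorides}, so $T$ has norm at most $p$. Each $y_i'$ is bounded by $LV$ and supported on $[a,a+\tau]$. H\"older's inequality therefore gives
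\[
|S(y,z)|\le V\int_a^{a+\tau}\|Ty'\|_\infty\,ds
\le V\tau^{1-1/p}\Big(\sum_{i=1}^d\int_\R|Ty_i'|^p\,ds\Big)^{1/p}
\le p\,d^{1/p}LV^2\tau .
\]
Take $p=2+\log d$ and use \eqref{eq:Qlow}. \hfill$\blacksquare$

\begin{lemma}\label{lem:suffix}
Let $m\ge1$, let $z:[0,m]\to\K$ be Lipschitz with $\|z'\|\le V$ almost everywhere, and let $y=F\circ z$. Let $H:[0,m]\to\R$ be Lipschitz, and put
\[
\phi(r,s)=\ip{y(s)-y(r)}{z'(s)}+H(s)-H(r)-LV^2 .
\]
If $\int_r^t\phi(r,s)\,ds\le0$ whenever $0\le r\le t\le m$, then
\[
\min_{m-1\le s\le m}H(s)\le H(0)+\frac{4(1+\Gamma)LV^2m}{(1-\nu)\lambda(m)} .
\]
\end{lemma}

{\sc proof}. Integration by parts shows that $\int_r^mw(s-r)\phi(r,s)\,ds\le0$ for every smooth, nonnegative, nonincreasing $w$. Fix $\tau\in(0,m]$ and let $a=m-\tau$. Apply this inequality with $w=g$ at $r=a$, and with $w=-g'$ at each $r\in[a,m]$. Integrating the latter over $r$ and adding, we obtain
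\begin{equation}\label{eq:sum}
\int_a^m\Big\{g(s-a)\phi(a,s)-\int_a^sg'(s-r)\phi(r,s)\,dr\Big\}ds\le0 .
\end{equation}
Every Lipschitz $f$ satisfies
\[
g(s-a)\{f(s)-f(a)\}-\int_a^sg'(s-r)\{f(s)-f(r)\}\,dr=\int_a^sg(s-r)f'(r)\,dr ,
\]
and $g(s-a)-\int_a^sg'(s-r)\,dr=g(0)$. Taking $f=y$ and $f=H$, we can rewrite \eqref{eq:sum} as
\[
B+\int_a^m\!\!\int_a^sg(s-r)H'(r)\,dr\,ds\le g(0)LV^2\tau ,
\]
with $B$ as in Lemma \ref{lem:pos}. The double integral equals $\int_a^mg(m-r)\{H(r)-H(a)\}\,dr$. Hence Lemma \ref{lem:pos} yields
\begin{equation}\label{eq:avg}
\int_0^\tau g(\sigma)\{H(m-\sigma)-H(m-\tau)\}\,d\sigma\le E\tau,\qquad E=\frac{(1+\Gamma)LV^2}{1-\nu}.
\end{equation}

Let $\Phi(\tau)=\int_0^\tau g(\sigma)\,d\sigma$ and $\bar H(\tau)=\Phi(\tau)^{-1}\int_0^\tau g(\sigma)H(m-\sigma)\,d\sigma$. By \eqref{eq:avg}, we have $\bar H(m)\le H(0)+Em/\Phi(m)$ and
\[
\bar H'(\tau)=\frac{g(\tau)}{\Phi(\tau)}\{H(m-\tau)-\bar H(\tau)\}\ge-\frac{E\tau g(\tau)}{\Phi(\tau)^2}.
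\]
Integrating over $[1,m]$, and then by parts, gives
\begin{equation}\label{eq:Hbar}
\bar H(1)\le\bar H(m)+E\Big\{\frac1{\Phi(1)}-\frac m{\Phi(m)}+\int_1^m\frac{d\tau}{\Phi(\tau)}\Big\}
\le H(0)+E\Big\{\frac1{\Phi(1)}+\int_1^m\frac{d\tau}{\Phi(\tau)}\Big\}.
\end{equation}
Since $1-e^{-t}\ge\min\{t,1\}/2$ for $t\ge0$, we have, for $\tau\ge1$,
\[
\Phi(\tau)=\int_0^1(1-e^{-u\tau})u^{-1-\nu}\,du\ge\frac12\Big\{\frac{\tau^\nu}{1-\nu}+\lambda(\tau)-1\Big\}=\frac{\lambda(\tau)}{2(1-\nu)} .
\]
Finally, $\bar H(1)$ is an average of $H$ over $[m-1,m]$. The claim now follows from \eqref{eq:Hbar} and Lemma \ref{lem:lambda}. \hfill$\blacksquare$

\medskip
We next interpolate the iteration \eqref{eq:fp} under (C\ref{c3}). Let $n_1=1$ and $n_{k+1}=n_k/(1-\eta_k)$ for $k\ge1$. The lower bound on $\eta_k$ gives
\begin{equation}\label{eq:n}
n_l/n_k\ge l/k,\qquad 1\le k\le l .
\end{equation}
For real $n\in[n_k,n_{k+1})$, define
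\[
v(n)=v_k,\qquad x(n)=v_k+\frac{n_k}n(x_k-v_k).
\]
The path $x(\cdot)$ is continuous, $x(n_k)=x_k$, and $\frac d{dn}\{nx(n)\}=v(n)$ between the knots. On $[n_k,n_{k+1})$ we have $\|x(n)-x_k\|\le\eta_kD$, and therefore
\begin{equation}\label{eq:defect}
\ip{F(x(n))}{x(n)-v(n)}\ge G(x(n))-\delta-LD^2\eta_k .
\end{equation}
Furthermore, $\ip{F(x)}{v_j-v}\le\delta+LD^2$ for all $j\ge0$ and $x,v\in\K$. As $\eta_0=1$, the point $x(n)$ is a convex combination of the $v_j$. Thus
\begin{equation}\label{eq:crude}
G(x(n))\le2LD^2\quad\text{for all }n\ge1,\ \text{provided that }\delta\le LD^2 .
\end{equation}

\begin{lemma}\label{lem:halve}
Let $q\ge2$ and $m\ge1$. Suppose that $\delta+LD^2\eta_k\le LD^2/m$ for every $k$ such that $[n_k,n_{k+1})$ meets $[q/2,q)$. Then
\[
G(x(q))\le\frac12G(x(q/2))+\frac{10\,\Gamma LD^2}{(1-\nu)\lambda(m)} .
\]
\end{lemma}

{\sc proof}. We use a time variable that is affine in $1/n$. For $s\in[0,m]$, let
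\[
n(s)=\frac{qm}{2m-s},\qquad z(s)=x(n(s)),\qquad y(s)=F(z(s)),\qquad H(s)=\frac{G(z(s))}{2m-s}.
\]
Then $z'(s)=\{v(n(s))-z(s)\}/(2m-s)$ almost everywhere, so $\|z'\|\le V:=D/m$. The function $H$ is nonnegative and Lipschitz. By \eqref{eq:defect},
\begin{equation}\label{eq:now}
\ip{y(s)}{z'(s)}\le-H(s)+LV^2\quad\text{almost everywhere}.
\end{equation}
For $r<t$, we have $n(t)z(t)-n(r)z(r)=\{n(t)-n(r)\}\bar v$, where $\bar v\in\K$ is the average of $v(\cdot)$ over $[n(r),n(t)]$. Hence
\begin{equation}\label{eq:past}
\ip{y(r)}{z(r)-z(t)}=\frac{t-r}{2m-r}\ip{y(r)}{z(r)-\bar v}\le(t-r)H(r).
\end{equation}
Integrating \eqref{eq:now} over $[r,t]$ and adding \eqref{eq:past} gives the hypothesis of Lemma \ref{lem:suffix}. Consequently, some $s\in[m-1,m]$ satisfies
\begin{equation}\label{eq:goods}
mH(s)\le\frac12G(x(q/2))+\frac{4(1+\Gamma)LD^2}{(1-\nu)\lambda(m)} .
\end{equation}

It remains to pass from $s$ to $m$. By \eqref{eq:now},
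\[
\ip{y(s)}{z(m)-z(s)}=\int_s^m\big\{\ip{y(t)}{z'(t)}+\ip{y(s)-y(t)}{z'(t)}\big\}dt\le2LV^2 .
\]
Replacing $y(m)$ by $y(s)$ in the definition of $G(z(m))$ costs at most $LVD$. Thus
\[
G(x(q))=G(z(m))\le G(z(s))+2LV^2+LVD\le G(z(s))+3LD^2/m .
\]
By \eqref{eq:crude}, $G(z(s))=mH(s)+(m-s)H(s)\le mH(s)+2LD^2/m$. Combine these bounds with \eqref{eq:goods}, $\lambda(m)\le m$, and $9+4\Gamma\le10\Gamma$. \hfill$\blacksquare$

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:l1}}

Let $J=\lfloor\log_2M\rfloor$ and $q_j=2^{-j}n_N$ for $0\le j\le J$. By \eqref{eq:n} and \eqref{eq:M}, $n_N\ge N\ge M$, so $q_J\ge1$. Also $\delta\le LD^2$, because $M\ge1$.

Fix $1\le j\le J$, and suppose that $[n_k,n_{k+1})$ meets $[q_j,q_{j-1})$. Then $k+1\le N$ and $N/(k+1)\le n_N/n_{k+1}<2^j$. By (C\ref{c3}),
\[
\delta+LD^2\eta_k\le\delta+2^j\kappa LD^2/N\le2^jLD^2/M .
\]
Lemma \ref{lem:halve} therefore applies with $q=q_{j-1}$ and $m=M/2^j$. Since $\lambda(M)\le\lambda(2^j)\lambda(m)$, it gives
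\[
G(x(q_{j-1}))\le\frac12G(x(q_j))+\frac{10\,\Gamma LD^2\lambda(2^j)}{(1-\nu)\lambda(M)} .
\]
Iterate this inequality, and use \eqref{eq:crude}, $2^{-J}\le2/M$, and Lemma \ref{lem:lambda}. We obtain
\[
G(x_N)\le\frac{4LD^2}M+\frac{10\,\Gamma LD^2}{(1-\nu)\lambda(M)}\sum_{j=1}^J2^{1-j}\lambda(2^j)
\le\frac{(4+80\Gamma)LD^2}{(1-\nu)^2\lambda(M)} .
\]
With $\Gamma=\pi/2$, this proves \eqref{eq:upper}. With $\Gamma=e(2+\log d)$ and $\nu=0$, it proves \eqref{eq:l1}.

If $M^\nu<2$, then \eqref{eq:upperdist} follows from $\|x_N-x^*\|_2\le D$. Otherwise, $\mu=L\sin(\pi\nu/2)\ge L\nu$ gives $\mu\lambda(M)\ge L(M^\nu-1)\ge LM^\nu/2$, and \eqref{eq:upperdist} follows from \eqref{eq:dist} and \eqref{eq:upper}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

We construct one family of examples and then use it for both parts.

\medskip
{\sc step I: the construction}. Let $U=N$ for part (i), and $U=LD^2/\delta$ for part (ii). Put
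\[
\rho=\max\{\nu,\ 1/(1+\log U)\}\in(0,1].
\]
Then
\begin{equation}\label{eq:rho}
U^{-\rho}\ge e^{-1}U^{-\nu},\qquad \rho\,U^{-\rho}\ge\frac1{e\,\lambda_\nu(U)} .
\end{equation}
Indeed, $\rho\lambda_\nu(U)\ge\rho(1+\log U)\ge1$. If $\rho>\nu$, then $U^\rho\le e$, and both claims follow. If $\rho=\nu$, then also $\rho\lambda_\nu(U)\ge U^\rho-1$, so $2\rho\lambda_\nu(U)\ge U^\rho$.

Write $\zeta=e^{i\theta}$. Give the bounded complex functions on the unit circle the real inner product
\[
\ip fh=\frac1{2\pi}\,\mathrm{Re}\int_{-\pi}^\pi f\,\bar h\,|1-\zeta|^{\rho-1}\,d\theta .
\]
Let $w_j=\zeta^j$, and identify the real span $\mathcal E$ of $w_0,\dots,w_N$ isometrically with $\R^{N+1}$. Let
\[
\chi=(1-\bar\zeta)^{\rho-1}/|1-\zeta|^{\rho-1},
\]
using the principal branch. Define $A:\mathcal E\to\mathcal E$ as multiplication by $\chi$ followed by orthogonal projection onto $\mathcal E$. Since $|\chi|=1$ and $|\arg\chi|\le(1-\rho)\pi/2$,
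\begin{equation}\label{eq:A}
\|Ax\|_2\le\|x\|_2,\qquad\ip{Ax}x\ge\sin(\pi\rho/2)\|x\|_2^2\ge\rho\|x\|_2^2 .
\end{equation}
The function $(1-\zeta)^{\rho-1}$ belongs to the Hardy space $H^1$, so its Fourier coefficients are its Taylor coefficients. These are $\gamma_0=1$ and $\gamma_j=\prod_{l=1}^j(1-\rho/l)\ge0$. It follows that
\begin{equation}\label{eq:tri}
\ip{Aw_j}{w_l}=\frac1{2\pi}\,\mathrm{Re}\int_{-\pi}^\pi\zeta^{j-l}(1-\bar\zeta)^{\rho-1}\,d\theta=
\begin{cases}\gamma_{j-l},&l\le j,\\0,&l>j.\end{cases}
\end{equation}

Choose $b\in\mathcal E$ with $\ip b{w_l}=l-N-1$ for $0\le l\le N$. For $t\ge0$, set
\[
\K=\conv\{0,w_0,\dots,w_N\},\qquad F(x)=Ax+tb,\qquad x_0=w_0 .
\]
On $[-\pi,\pi]$, we have $2|\theta|/\pi\le|1-\zeta|\le|\theta|$. The first inequality gives $\|w_j\|_2^2\le1/\rho$, so the diameter of $\K$ is at most $D_0=2/\sqrt\rho$. The second shows that, for $c>0$ and $0<\theta_0\le\pi$,
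\begin{equation}\label{eq:norm}
|x(e^{i\theta})|^2\ge c\ \text{ for }|\theta|\le\theta_0
\quad\Longrightarrow\quad
\|x\|_2^2\ge\frac{c\,\theta_0^\rho}{\pi\rho}=\frac{c\,\theta_0^\rho D_0^2}{4\pi}.
\end{equation}

Now replace $\K$ by $(D/D_0)\K$, and $F$ by $x\mapsto L(D/D_0)F(D_0x/D)$. By \eqref{eq:A} and $\rho\ge\nu$, the new instance satisfies (C\ref{c1}) and (C\ref{c2}). This rescaling multiplies gaps and best-response errors by $LD^2/D_0^2$, and squared distances by $D^2/D_0^2$. We may therefore work with the unscaled instance, in which $L=1$ and $D=D_0$.

\medskip
{\sc step II: proof of (i)}. Let $t>0$ and $\K_k=\conv\{w_0,\dots,w_k\}$. Suppose that $x\in\K_k$ with $k<N$. By \eqref{eq:tri}, $\ip{F(x)}{w_l}=t(l-N-1)$ for $l>k$. Thus $w_{k+1}$ has strictly smaller cost than each of the vertices $w_{k+2},\dots,w_N$ and $0$. Every best response to $x$ therefore lies in $\K_{k+1}$. By induction, every best-response method has $x_k\in\K_k\subset\K_N$ for $k\le N$.

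Let $x=\sum_{j=0}^Nc_jw_j\in\K_N$. For $|\theta|\le1/N$,
\[
|x(e^{i\theta})|\ge\sum_jc_j\cos\{(j-N/2)\theta\}\ge\cos(1/2)>\sqrt3/2 .
\]
By \eqref{eq:norm}, $\|x\|_2^2\ge3D_0^2N^{-\rho}/(16\pi)$. Taking $v=0$ in the definition of the gap and using \eqref{eq:A}, we also have
\[
G(x')\ge\rho\|x'\|_2^2-t(N+1)\qquad\text{for all }x'\in\K .
\]
In particular, the unique equilibrium satisfies $\rho\|x^*\|_2^2\le t(N+1)$. Since $3/(16\pi)>1/17$, we can fix $t>0$ so small that
\[
G(x)\ge\rho D_0^2N^{-\rho}/17,\qquad\|x-x^*\|_2^2\ge D_0^2N^{-\rho}/17\qquad\text{for all }x\in\K_N .
\]
Part (i) follows from \eqref{eq:rho} and $17e<47$.

\medskip
{\sc step III: proof of (ii)}. Let $t=0$. In the unscaled instance, the allowed error is $D_0^2/U\ge1/U$. Write the current iterate as $x=\sum_{j\le l}c_jw_j$, where $l$ is the largest index used so far. By \eqref{eq:tri}, the minimum of $\ip{Ax}v$ over $\K$ is $0$, the cost of $w_{l+1}$ is $0$, and the cost of $w_l$ is $c_l$. The following rule is therefore admissible: respond with $w_l$ if $c_l\le1/U$, and with $w_{l+1}$ otherwise. It uses no index above $N$ in the first $N$ steps.

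Let $C_j=c_0+\dots+c_j$. When the rule moves on from $w_j$, we have $c_j\ge C_j/U$. All later steps multiply $c_0,\dots,c_j$ by a common factor, so this inequality persists. Hence $C_{j-1}\le(1-1/U)C_j$ for $1\le j<l$, and
\[
\sum_{j\le l}c_j(l-j)=\sum_{j<l}C_j\le U .
\]
Consequently, $|x(e^{i\theta})-e^{il\theta}|\le U|\theta|$, and $|x(e^{i\theta})|\ge1/2$ for $|\theta|\le1/(2U)$. By \eqref{eq:A}, \eqref{eq:norm}, and \eqref{eq:rho},
\[
G(x)\ge\rho\|x\|_2^2\ge\frac{\rho\,U^{-\rho}D_0^2}{32\pi}\ge\frac{D_0^2}{32\pi e\,\lambda_\nu(U)} .
\]
Since $32\pi e<274$, this proves (ii). \hfill$\blacksquare$

\end{document}
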